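# Bounded Learning Regret at Every Parameter for Service Placement at the Network Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server can host $K$ out of $N$ services, whose request and delivery rates are unknown. Xiong, Singh and Li bounded the regret against the Whittle index policy by $O(\log^2T\,\log(NT))$, assuming a finite parameter set, periodic resets and ergodicity. They asked whether a tractable algorithm can attain $O(\log T)$. We give a polynomial-time algorithm, Rollout-Whittle, whose expected regret is bounded above by a constant for *every* vector of positive rates, with none of these assumptions.

Outside an explicit countable union of two-dimensional sets, the regret is at most $B-\gamma T$. The constants $B,\gamma>0$ are uniform on compact sets, however close the indices are to a tie. The main step is to show that the Whittle policy can be strictly improved at all such parameters. A lower bound shows that no algorithm has uniformly bounded regret on all compact sets.

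**Index Terms.** Service placement, restless bandits, Whittle index policy, rollout, bounded regret.

## I. Introduction

Hosting a service at the network edge shortens the delay seen by its customers, but an edge server has room for only a few services. The operator must choose among them as queues build up, usually without knowing the traffic.

Xiong, Singh and Li [1] modeled this as a restless bandit and derived its Whittle index policy [2]. Their main theorem bounds the expected regret of UCB-Whittle by $O(\log^2T\,\log(NT))$. It requires a known finite set of parameters, a positive gap, an ergodicity assumption, and the removal of all customers after every $H$ transitions. Their Remark 3 asks for a tractable algorithm with $O(\log T)$ regret, and for the optimal instance-dependent pre-factor.

For the simpler $c\mu$ rule, constant regret is known when the finitely many priorities are separated by a gap [3]. Here, once resets are removed, there are infinitely many indices. For a dense set of parameters they come so close to one another that no polynomial separation holds. We therefore ask: *can the regret be bounded even when the order of the indices cannot be learned quickly?*

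### Main Results

We first prove a dichotomy. Call a parameter *exceptional* if all delivery rates are equal and every ratio of arrival rates is $p/p'$ for positive integers with $|p-p'|\le2$. At exceptional parameters, distinct indices are polynomially separated. At all other parameters, one step of policy improvement strictly improves the Whittle policy, however ties are broken.

Rollout-Whittle exploits both cases without knowing which one holds. Its regret is bounded above at every parameter, and tends linearly to $-\infty$ at every non-exceptional one (Theorem 1). Hence no positive multiple of $\log T$ is needed on any instance. We also show that the exceptional set is a real obstacle to uniform bounds (Theorem 2), and obtain bounded regret in the original setting with resets (Theorem 3).

Section II gives the model and Section III studies the index policy. Section IV presents the algorithm and its guarantees, and Section V analyzes its regret. Sections VI and VII discuss related work and conclude. The Appendix contains the remaining proofs.

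## II. System Model

We use the model of [1], with $1\le K<N$. Requests for service $i$ form a Poisson process of rate $\lambda_i$, and $S_i(t)$ of them are waiting at time $t$. While $i$ is placed at the edge, each of its customers leaves at rate $\mu_i$. The set $A(t)$ of placed services has at most $K$ elements.

Write $\theta=(\lambda_i,\mu_i)_{i\le N}\in(0,\infty)^{2N}$, $\rho_i=\lambda_i/\mu_i$ and $|s|=\sum_i|s_i|$. The cost rate is $C(s)=\sum_is_i/\lambda_i$. Under placement $a$ the generator is $L_a=U+\sum_{i\in a}D_i$, where $U=\sum_iU_i$ and
$$U_if(s)=\lambda_i[f(s+e_i)-f(s)],\qquad D_if(s)=\mu_is_i[f(s-e_i)-f(s)].$$
Queues grow only by Poisson arrivals, so Dynkin's formula applies to functions of polynomial growth under any control.

**Constants.** Let $\kappa\ge2$ be such that all rates lie in $[1/\kappa,\kappa]$. The algorithm does not know $\kappa$. Put
$$M=\Lambda=\kappa N,\qquad \nu=1/(4N\kappa^5).$$
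The algorithm has one design constant, an integer $b\ge20$. The letter $P$ denotes a power $M^c$, where $c$ depends only on $b$ and may change from line to line.

**Comparison with an infinite-server queue.** Suppose the total departure rate is at least $\nu|S|$ whenever $|S|>\ell$. The usual birth-and-death coupling gives
$$|S(t)|\le\ell+Z(t),\tag{1}$$
where $Z$ is an $M/M/\infty$ queue with arrival rate $\Lambda$, service rate $\nu$ and $Z(0)=|S(0)|$. Here $Z(t)$ is the sum of a $\mathrm{Binomial}(Z(0),e^{-\nu t})$ number of initial customers and an independent Poisson number $Z^0(t)$ of new ones. The latter satisfies
$$\mathbb EZ^0(t)\le\Lambda/\nu,\qquad \mathbb P(Z^0(t)\ge j)\le e^{\Lambda/\nu}2^{-j}.\tag{2}$$

## III. Structure of the Whittle Index Policy

The results of this section are proved in Appendix A.

### A. The index

Consider one service, placed only when its queue exceeds $n$. Let $p_n$ be its stationary probability of being passive, and $\bar s_n$ its mean queue length. By [1, Propositions 1–4], the Whittle index of state $n\ge1$ is
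$$W(n)=\frac{\bar s_n-\bar s_{n-1}}{\lambda(p_n-p_{n-1})},\tag{3}$$
provided this ratio is nondecreasing. As in [4, (15)], we label the ratio by the state at which the two threshold policies differ. The next result verifies the proviso.

**Proposition 1.**

1. $W(n)=\mu\lambda^{-2}nz_n$, where $z_n$ is strictly increasing and $n+1<z_n<n+1+\rho$. In particular, $W(n+1)/W(n)>1+1/n$.
2. $W(n)$ is strictly increasing in $\mu$. For every $n$, $\log W(n)$ is $P$-Lipschitz in $(\lambda,\mu)\in[1/(2\kappa),2\kappa]^2$.
3. With $x=(n+\frac12)/\rho$, as $n\to\infty$,
$$\mu W(n)=x^2+g_0+\frac{g_1}x+O(x^{-2}),\qquad g_0=\frac2\rho-\frac1{4\rho^2},\quad g_1=\frac2\rho-\frac4{\rho^2}.\tag{4}$$

### B. Priority policies mix in polynomial time

**Definition 1 (Priority policy).** Take a table $w_i(n)>0$, $n\ge1$, strictly increasing in $n$. Rank the pairs $(i,n)$ by this table, breaking ties in a fixed order. The priority policy places the $K$ nonempty services of highest rank, or all nonempty services if there are fewer.

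The policy is *$\epsilon$-close* if $|\log(w_i(n)/W_i(n))|\le\epsilon$ for all $i,n$. It is *regular* if it is $1$-close, and a *Whittle policy* if it is $0$-close. We write $W_\theta$ for the Whittle policy that breaks ties in favor of the smaller label.

**Proposition 2.** A regular policy $\pi$ has a stationary distribution $q^\pi$ of full support. Let $f$ be $C$ or an indicator function. Then
$$|\mathbb E_sf(S(t))-q^\pi(f)|\le P(1+|s|)e^{-t/P}.\tag{5}$$
The function $h_f(s)=\int_0^\infty[\mathbb E_sf(S(t))-\mathbb E_0f(S(t))]\,dt$ satisfies
$$L_{\pi(s)}h_f(s)=q^\pi(f)-f(s),\qquad |h_f(s)|\le P(1+|s|).\tag{6}$$
The average cost $J^\pi=q^\pi(C)$ is at most $P$. The relative value function $h^\pi=h_C$ is nondecreasing and vanishes at $0$.

Let $\zeta_r$ be the first time that $|S|>2r$, and put $V^r_f(s)=\mathbb E_s\int_0^{r\wedge\zeta_r}f(S(t))\,dt$. For integers $r\ge P$ and $|s|\le r$,
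$$|V_f^r(s)-V_f^r(0)-h_f(s)|\le r^{-3},\qquad |V_f^r(0)/r-q^\pi(f)|\le P/r.\tag{7}$$

The quantity $V_f^r(s)$ is continuous in $\theta$ and depends on $\pi$ only through its actions on $\{|s|\le2r\}$. So (7) implies a *continuity property*: if parameters converge and regular policies converge state by state, then $h^\pi(s)$ and $q^\pi(s)$ converge for each $s$.

### C. The dichotomy

For a regular policy $\pi$, let $G_i=-D_ih^\pi\ge0$. The advantage available from one improvement step is
$$\xi^\pi(s)=\max_{|a|\le K}\sum_{i\in a}G_i(s)-\sum_{i\in\pi(s)}G_i(s).$$
Let $\mathcal X$ be the set of exceptional parameters defined in Section I.

**Proposition 3.** If a Whittle policy has $\xi^\pi\equiv0$, then $\theta\in\mathcal X$.

**Definition 2 (Gap and margin).** Let $\Delta(r)$ be the minimum of $1$ and all nonzero values of $|\log(W_i(n)/W_j(n'))|$ with $1\le n,n'\le r$. Put $\Delta_*=\inf_{r\ge1}r^3\Delta(r)$.

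The margin $\Gamma$ is the supremum of those $\gamma\in[0,1]$ for which every $\gamma$-close policy satisfies $q^\pi(\min\{1,\xi^\pi\})\ge\gamma$.

Exact ties are allowed, and $\Delta(r)$ is always positive.

**Proposition 4.** On $\mathcal X$ we have $\Delta_*>0$. On every compact set disjoint from $\mathcal X$ we have $\inf\Gamma>0$.

**Remark 1.** The gap $\Delta_*$ vanishes on a dense $G_\delta$ set. Indeed, $\{\Delta_*<\epsilon\}$ is open for $0<\epsilon\le1$. It is dense because $W_1(n+1)/W_1(n)\to1$, and multiplying both rates of service 1 by $t$ divides its indices by $t$.

## IV. Rollout Based Whittle Index Policy

### A. Rollout-Whittle

#### 1) Learning Setup

The system starts empty and is never reset. A learning rule observes the queue lengths and may randomize. With $J^W=J^{W_\theta}$, its regret is
$$R(T)=\int_0^TC(S(t))\,dt-TJ^W.$$
By (5), replacing $TJ^W$ by the expected cost of $W_\theta$ on $[0,T]$ changes this by at most $P$.

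Episode $k\ge1$ is $\mathcal E_k=[\tau_k,\tau_{k+1})$, where $\tau_1=0$ and $\tau_{k+1}=\tau_k+k^b$. Decisions are made at arrivals, departures and the times $\tau_k$. Let $m_k$ be the largest power of two dividing $k$.

#### 2) Learning Rule

At time $\tau_k$, compute
$$\hat\lambda_i=\frac{\text{arrivals of }i}{\tau_k},\qquad \hat\mu_i=\frac{\text{departures of }i}{\int_0^{\tau_k}\mathbb 1\{i\in A(t)\}S_i(t)\,dt},\tag{8}$$
with $0/0=1$, and clip them to $[1/k,k]$. Let $\hat W_i$ be the indices for this estimate $\hat\theta$.

A *simulated value* $\hat V_\pi(s)$ is the mean of $k^{12}$ fresh samples of $\int_0^{k\wedge\zeta_k}C(S(t))\,dt$. The samples start at $s$, follow $\pi$, and use $\hat\theta$ for both dynamics and costs.

> **Algorithm 1: Rollout-Whittle.** At the start of episode $k$:
>
> 1. Form the *default* policy $\pi^0$ with table $\hat W_i(n)\exp(-ik^{-4})$.
> 2. Draw *challengers* $\pi^1,\dots,\pi^k$ with tables $\hat W_i(n)\exp(k^{-4}\eta^j_{i,\min(n,k)})$, where the $\eta$'s are independent and uniform on $[0,1]$.
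> 3. Let $\pi_k$ be a candidate $\pi^j$ minimizing $\hat V_{\pi^j}(0)/k+k^{-1/2}\mathbb 1\{j\ne0\}$.
>
> At each decision instant of the episode, in state $s$:
>
> 4. If $|s|>2k$, place the $K$ longest queues. If $m_k<|s|\le2k$, use $\pi_k(s)$.
> 5. If $|s|\le m_k$, compute $\hat G_i=\hat\mu_is_i[\hat V_{\pi_k}(s)-\hat V_{\pi_k}(s-e_i)]$, with $\hat G_i=0$ when $s_i=0$. Let $a$ maximize $\sum_{i\in a}\hat G_i$ over $|a|\le K$. If this sum exceeds that of $\pi_k(s)$ by at least $2/m_k$, *override* by using $a$. Otherwise use $\pi_k(s)$.

All these tables are increasing in $n$ by Proposition 1. The default reproduces the tie-breaking of $W_\theta$. The challengers try other ways of resolving near ties. The overrides collect the advantage found in Proposition 3.

#### 3) Learning Regret

**Theorem 1.** For all $1\le K<N$ and every $\theta\in(0,\infty)^{2N}$, Rollout-Whittle satisfies
$$\sup_{T\ge0}\mathbb ER(T)<\infty.$$
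More precisely, there is a constant $c$, depending only on $b$, such that the following hold for all $T\ge0$.

(a) If $\Delta_*>0$, then $\mathbb ER(T)\le(M/\Delta_*)^c$.

(b) If $\Gamma>0$ and $r=\lceil(M/\Gamma)^c\rceil$, then
$$\mathbb ER(T)\le\Big(r\min\{1/\Delta(2r),\,e^{r^2}\}\Big)^c-\frac Tr.$$

(c) For every compact $\Theta\subset(0,\infty)^{2N}\setminus\mathcal X$ there are $B,\gamma>0$, independent of $T$, with $\sup_{\theta\in\Theta}\mathbb ER(T)\le B-\gamma T$.

*Proof Sketch:* Nearly all customers are served, so every rate is learned without forced exploration. When $\Delta_*>0$, the default eventually agrees with $W_\theta$ on the states visited, and the algorithm departs from it only to gain. When $\Gamma>0$, the selected policy eventually costs little more than $W_\theta$. The overrides then save a fixed amount per unit time, which exceeds this loss.

Part (c) covers, for example, all rates in $[1/\kappa,\kappa]$ with $\max_i\mu_i-\min_i\mu_i\ge\epsilon>0$. It cannot be extended to arbitrary compact sets, even with $\gamma=0$.

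**Theorem 2.** Let $N=2$ and $K=1$. There are $\theta_0\in\mathcal X$ and $c_1>0$ with the following property. For every learning rule and all large $T$, there are $t\le T$ and $\theta$ with $\|\theta-\theta_0\|_\infty\le T^{-1/2}$ such that $\mathbb E_\theta R(t)\ge c_1\sqrt T/\log T$.

**Remark 2.** Parts (a) and (b) give bounds polynomial in $N$, $\kappa$ and the inverse gap and margin. The gap-free alternative in (b) is exponential in $r$. The exponents are large and not optimized, and our proof that $\Gamma>0$ is not quantitative.

#### 4) Computational Complexity

A simulated path has at most $k(Nk+2k^2)$ transitions in expectation. A decision needs at most $k+N+2$ simulated values, and $k\le1+t^{1/b}$ at time $t$. Counting index evaluations and random draws as single operations, a decision takes $O(N^4(1+t)^{16/b})$ expected operations. The exponent of $t$ can be made arbitrarily small.

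### B. The setting with resets

Suppose, as in [1], that each episode starts empty and lasts $H\ge2$ transitions. Regret is then the sum of $C$ over all steps, minus its expectation under $W_\theta$ [1, (22)]. In this setting no simulation is needed.

**Theorem 3.** In episode $k$, compute (8) from all past data and use the table $\hat W_i(n)\exp(-ik^{-1/3})$. For every $\theta$ and any number of episodes, the expected regret is at most
$$\kappa H^2\big[(N/\Delta(H))^3+P\big].$$

## V. Proofs of Main Results

Lemmas 1–3 are proved in Appendix B, and Theorem 2 in Appendix C.

### A. Preliminary Results

Let $\mathcal G_k$ be the event $\|\hat\theta-\theta\|_\infty\le k^{-8}$ at time $\tau_k$. A simulated value $\hat V_\pi(s)$ is *accurate* if it is within $k^{-3}$ of the true value $V_C^k(s)$ for $\pi$. Let $\mathcal H_k$ be the event that $\mathcal G_k$ holds and all values in Step 3 are accurate.

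A time $t\in\mathcal E_k$ is *good* if $\mathcal G_k$ holds, $|S(t)|\le2k$, and all values simulated during $[\tau_k,t]$ are accurate. Put
$$\beta(t)=\mathbb E[(1+|S(t)|)^2;\ t\text{ is not good}],\qquad \omega(t)=\mathbb P(t\text{ is good and an override is in force}).$$

**Lemma 1.** For all $k$ and $t\le\tau_{k+1}$, we have $\mathbb E(1+|S(t)|)^4\le Pk^4$. For $k\ge P$, all candidates are $(1/k)$-close on $\mathcal G_k$, and $\int_{\mathcal E_k}\beta\le k^{-3}$.

**Lemma 2.** Let $k\ge P$.

1. On $\mathcal G_k$, if $2Nk^{-4}\le\Delta(n)$, then $\pi^0$ agrees with $W_\theta$ on $\{|s|\le n\}$.
2. Let $r\ge P$ be an integer and $k\ge e^{r^2}$. Given $\mathcal G_k$, with probability at least $1-1/r$ some challenger agrees with $W_\theta$ on $\{|s|\le2r\}$.
3. On $\mathcal H_k$, we have $J^{\pi_k}\le\min_jJ^{\pi^j}+2k^{-1/2}$. If in addition $\pi^0$ agrees with $W_\theta$ on $\{|s|\le2k\}$ and a challenger is selected, then $J^{\pi_k}\le J^W-k^{-1/2}/2$.

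A *reference policy* for episode $k$ is a regular policy $\sigma$, determined by the history through Step 3, that agrees with $\pi_k$ on $\{|s|\le2k\}$ whenever $\mathcal H_k$ holds. The *standard* choice is $\pi_k$ on $\mathcal H_k$ and $W_\theta$ otherwise.

**Lemma 3.** Let $k\ge P$ and let $\sigma$ be a reference policy. At good times, an override is in force whenever $|S(t)|\le m_k$ and $\xi^\sigma(S(t))\ge3/m_k$. For almost every $t\in\mathcal E_k$,
$$\frac d{dt}\mathbb Eh^\sigma(S(t))+\mathbb E[C(S(t))-J^\sigma]\le P\beta(t)-\frac{\omega(t)}{m_k}.\tag{9}$$
Moreover, $\mathbb E|S(\tau_{k+1})|\le P$.

### B. Regret Analysis

**Proof of Theorem 1.** By Proposition 4, the first assertion and (c) follow from (a) and (b).

*Part (a).* Take $k_0=\lceil P/\Delta_*\rceil$ with $P$ large enough, and let $k\ge k_0$. Then $\Delta(2k)\ge\Delta_*/(8k^3)\ge2Nk^{-4}$. By Lemma 2, on $\mathcal G_k$ the default agrees with $W_\theta$ on $\{|s|\le2k\}$.

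Let $\mathcal C_k$ be the event that $\mathcal H_k$ holds and a challenger is selected. Set $\sigma=\pi_k$ on $\mathcal C_k$ and $\sigma=W_\theta$ otherwise. This is a reference policy, and $J^\sigma\le J^W-\frac12k^{-1/2}\mathbb 1_{\mathcal C_k}$.

Put $\Psi_k=\mathbb E[R(\tau_k)+h^{W_\theta}(S(\tau_k))]$. Integrate (9) over $\mathcal E_k$. Replacing $\sigma$ by $W_\theta$ changes the terms only on $\mathcal C_k$, so
$$\Psi_{k+1}-\Psi_k\le Pk^{-3}+\mathbb E\big(X_k-\tfrac12k^{b-1/2}\big)^+,$$
where $X_k=h^{W_\theta}(S(\tau_{k+1}))+h^\sigma(S(\tau_k))$.

Lemma 1 gives $\mathbb EX_k^2\le Pk^2$. Since $(x-y)^+\le x^2/y$ for $y>0$, the right side is at most $Pk^{-3}$. Lemma 1 also gives $\Psi_{k_0}\le Pk_0^{b+2}$. Hence $\mathbb ER(\tau_n)\le\Psi_n\le Pk_0^{b+2}$ for all $n\ge k_0$.

For $T\in\mathcal E_n$ with $n>k_0$, (9) and the last claim of Lemma 3 give
$$\mathbb E[R(T)-R(\tau_n)]\le\mathbb Eh^\sigma(S(\tau_n))+P\le P.$$
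For earlier $T$, Lemma 1 bounds the entire expected cost by $Pk_0^{b+2}$. This proves (a).

*Part (b).* Use the standard reference policies, and let
$$k_0=\big\lceil r^2\min\{1/\Delta(2r),e^{r^2}\}\big\rceil.$$
The exponent $c$ defining $r$ is chosen last. None of the factors $P$ below depends on it.

(i) *Loss from the selected policy.* Let $k\ge k_0$. By Lemma 2, given $\mathcal G_k$, with probability at least $1-1/r$ some candidate agrees with $W_\theta$ on $\{|s|\le2r\}$. By (7), its average cost is within $P/r$ of $J^W$. Every regular policy costs at most $P$, so Lemma 2(3) yields
$$\mathbb EJ^\sigma\le J^W+P/r.\tag{10}$$

(ii) *Gain from overrides.* Let $m$ be the least power of two with $m\ge12\Lambda/(\nu\Gamma)$, so that $m\le P/\Gamma$. Consider $k\ge k_0$ with $m_k=m$.

The reference policy is $(\Gamma/2)$-close, so $q^\sigma(\min\{1,\xi^\sigma\})\ge\Gamma/2$. Thus $q^\sigma(\xi^\sigma\ge\Gamma/4)\ge\Gamma/4$. Its stationary mean of $|s|$ is at most $\Lambda/\nu$, so $q^\sigma(|s|>m)\le\Gamma/12$. Therefore
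$$\mathcal Z=\{s:|s|\le m,\ \xi^\sigma(s)\ge\Gamma/4\}\quad\text{satisfies}\quad q^\sigma(\mathcal Z)\ge\Gamma/6.$$

Let $\phi=h_f$ for the policy $\sigma$ and $f=\mathbb 1_{\mathcal Z}$. There are three cases.

- At a good time without an override, Lemma 3 gives $S(t)\notin\mathcal Z$, because $\Gamma/4\ge3/m$. Then (6) gives $L_{A(t)}\phi\ge\Gamma/6$.
- During an override, $|S(t)|\le m$, so $|L_{A(t)}\phi|\le Pm^2$.
- At any other time, $|L_{A(t)}\phi|\le P(1+|S(t)|)^2$.

Consequently,
$$\frac d{dt}\mathbb E\phi(S(t))\ge\Gamma/6-Pm^2\omega(t)-P\beta(t).$$
Integrating and using $|\mathbb E\phi(S(t))|\le Pk$, we obtain
$$\int_{\mathcal E_k}\omega\ge\frac{\Gamma k^b}{Pm^2}.\tag{11}$$

(iii) *Summation.* Let $T\in\mathcal E_n$ with $n\ge2k_0\ge8m$. Then $(n-1)^b\le T\le n^{b+1}$. We have $m_k=m$ exactly when $k\equiv m\pmod{2m}$, and at least $n/(8m)$ such episodes lie in $[n/2,n)$. By (11), the last term of (9) contributes a total gain of at least
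$$\frac n{8m}\cdot\frac1m\cdot\frac{\Gamma(n/2)^b}{Pm^2}\ge\frac{\Gamma^5T}P.$$
The boundary terms and the $\beta$ terms sum to at most $Pn^2\le PT/r$. Together with (10) and the cost of the first $k_0$ episodes, this gives
$$\mathbb ER(T)\le Pk_0^{b+2}+\frac{PT}r-\frac{\Gamma^5T}P.$$
For $c$ large, the last two terms sum to at most $-T/r$. For $n<2k_0$, Lemma 1 gives $\mathbb ER(T)+T/r\le Pk_0^{b+2}$ directly. This proves (b). ∎

**Proof of Theorem 3.** Fix $i$. Independently in each episode, the first two transitions are an arrival and a departure of $i$ with probability at least $1/P$. By a Chernoff bound, all counts in (8) exceed $k/P$ before episode $k$, except with probability $Pe^{-k/P}$.

Apply (17) of Appendix B with $\epsilon=k^{-1/3}/P$, and use Proposition 1(2). Except with probability $P\exp(-k^{1/3}/P)$, every $\log\hat W_i(n)$ is within $k^{-1/3}/3$ of its true value.

On this event, equal indices are ranked by label. Unequal indices with queue lengths at most $H$ keep their order once $k\ge(N/\Delta(H))^3$. The failure probabilities sum to at most $P$, and an episode costs at most $\kappa H^2$. ∎

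## VI. Related Work

**Service Placement.** The model, the index formula and the benchmark come from [1], as does the idea of choosing among plausible index policies by their estimated cost. The follow-up [4] bounds the mean-square error of a Q-learning scheme for edge caching. We know of no earlier bound for this model that is independent of $T$.

**Learning in Queues.** The closest result is by Krishnasamy, Arapostathis, Johari and Shakkottai [3]. They observed that serving a stable queue provides exploration for free, and proved constant regret against the $c\mu$ rule under a positive gap. Our estimation step rests on their observation. Theorems 1(a) and 3 are in the same spirit, while Theorem 1(b,c) needs no gap. Falling back on a stabilizing policy at large states appears in [5]. Deciding equality with a slowly vanishing tolerance goes back to Cover [6].

**Restless Bandits.** For finite-state arms, Akbarzadeh and Mahajan [7] prove $\tilde O(\sqrt T)$ Bayesian regret against the Whittle policy under an ergodicity assumption. Wang, Xu, Taneja and Tambe [8] prove a $\tilde O(\sqrt T)$ bound for a Lagrangian regret. Barak, Gafni, Ginzach and Cohen [9] obtain logarithmic regret for learning a myopic policy.

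**Policy Improvement.** Monte Carlo rollout is a standard method [10], [11], and has been applied to restless bandits [12]. Identity (15) below is a generator form of the interchange argument used in scheduling [13]. Our contribution is to prove that an improvement exists outside $\mathcal X$, and to use it in place of a gap condition.

## VII. Conclusion

A polynomial-time learner can match the Whittle policy for service placement up to an additive constant at every parameter. Outside an explicit exceptional set it does better by an amount linear in time, uniformly on compact sets. Quantitative bounds on the margin and the best dependence on $N$ remain open.

## Appendix

### A. Proofs on the Whittle Index Policy

#### 1) Proof of Proposition 1

Let $I_n=\int_0^1e^{\rho u}(1-u)^n\,du$ and $F_n=\sum_{j\ge0}\rho^jn!/(n+j)!$. Expanding the exponential gives $F_n=1+\rho I_n$, and $F_n=nI_{n-1}$ for $n\ge1$.

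Detailed balance gives $p_n=1/F_n$, and equality of inflow and outflow gives $\bar s_n=\rho+np_n$. Put $\bar u_n=1-I_n/I_{n-1}$. Then (3) becomes
$$W(n)=\frac1\lambda\Big(n+\frac{F_n}{F_{n-1}-F_n}\Big)=\frac n\lambda\Big(1+\frac1{\rho\bar u_n}\Big),$$
so $z_n=\rho+1/\bar u_n$.

The number $\bar u_n$ is the mean of the density proportional to $e^{\rho u}(1-u)^{n-1}$ on $[0,1]$. By likelihood ratio ordering, it decreases strictly in $n$. Its derivative in $\rho$ is the variance, which lies in $(0,\bar u_n]$. Hence the derivative of $\log(1+1/(\rho\bar u_n))$ in $\rho$ lies in $[-1-1/\rho,0)$. This proves (2) of the proposition.

Dividing $(n+1)I_n-nI_{n-1}=\rho(I_{n+1}-I_n)$ by $I_n$ gives $n/(1-\bar u_n)=n+1+\rho\bar u_{n+1}$. Equivalently,
$$z_n=n+1+\rho-n\rho/z_{n+1}.$$
Thus $z_n<n+1+\rho$. Since $z_{n+1}>z_n>\rho$, we also have $(z_n-n)(z_n-\rho)>z_n$, so $z_n>n+1$.

Finally, $y_n=z_n-n-1\in(0,\rho)$ satisfies $y_n=\rho(2+y_{n+1})/(n+2+y_{n+1})$. Successive substitution gives $y_n=O(1/n)$, then $y_n=2\rho/n+O(n^{-2})$, and then
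$$y_n=2\rho/n+(2\rho^2-4\rho)/n^2+O(n^{-3}).$$
Substituting in $\mu W(n)=nz_n/\rho^2$ proves (4). ∎

#### 2) Proof of Proposition 2

*Stability.* Proposition 1 gives $\kappa^{-3}n^2\le W_i(n)\le2\kappa^5n^2$. Under a regular policy, the top-ranked queue therefore has at least $|s|/(4N\kappa^4)$ customers. So (1) holds with $\ell=0$. The chain is irreducible and positive recurrent. Under $q^\pi$, $|s|$ is dominated by a Poisson variable of mean $\Lambda/\nu$.

*Monotonicity.* Suppose $x\le y$ and $x_i=y_i$. If $i$ is placed at $y$, it is placed at $x$, where its competitors rank no higher. Couple two copies with common arrivals and maximally coupled departures in each queue. This preserves the order $X(t)\le Y(t)$.

*Contraction.* Let $\Phi(s)=\sum_i\mu_i^{-1}\sum_{j=1}^{s_i}1/j$. Then
$$L_{\pi(s)}\Phi(s)=\sum_i\frac{\rho_i}{s_i+1}-\min\{K,\#\{i:s_i>0\}\}.$$
So $\delta_t=\Phi(Y(t))-\Phi(X(t))\ge0$ has drift at most
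$$-\sum_i\rho_i\sum_{j=X_i+1}^{Y_i}\frac1{j(j+1)}\le-\frac{\delta_t}{\kappa(1+|Y|)}.$$
Hence $\delta_t\exp\big(\int_0^t[\kappa(1+|Y(u)|)]^{-1}du\big)$ is a supermartingale.

Let $Y(0)=y$, so that $\delta_0\le\kappa|y|$. By (1), $\int_0^t|Y|$ is dominated by a sum of $|y|+\mathrm{Poisson}(\Lambda t)$ independent exponential variables of rate $\nu$. Thus
$$\mathbb E\exp\Big(\frac\nu2\int_0^t|Y|\Big)\le2^{|y|}e^{\Lambda t}.$$
For $t\ge|y|$, the time average of $|Y|$ is therefore at most $2(\Lambda+2)/\nu$, except with probability $e^{-t}$. Jensen's inequality and the supermartingale property now give
$$\mathbb E\min\{1,\kappa\delta_t\}\le e^{-t}+\kappa^2|y|e^{-t/P}.$$

Also $|Y-X|\le|Y|\min\{1,\kappa\delta_t\}$. Apply Cauchy–Schwarz for $t\ge|y|$, and use $|Y-X|\le|Y|$ for smaller $t$. For a fixed power $P_0\ge3(1+\Lambda/\nu)$ of $M$, we obtain
$$\mathbb E|Y(t)-X(t)|\le P_0(1+|y|)^2e^{(|y|-t)/P_0}\le P_0^3e^{3|y|/P_0}e^{-t/P_0}.\tag{12}$$

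*Mixing.* Let $t_0=\nu^{-1}\log(1+|s|)$. By (1), $\mathbb Ee^{3|y|/P_0}\le e^2$ both when $y\sim q^\pi$ and when $y$ is the state at time $t_0$ from $s$. Compare each with a copy started empty. Since $f$ is $\kappa$-Lipschitz, (12) bounds the left side of (5), for $t\ge t_0$, by
$$Pe^{-(t-t_0)/P_0}\le P(1+|s|)e^{-t/P_0}.$$
For $t\le t_0$ it is at most $\kappa(|s|e^{-\nu t}+2\Lambda/\nu)\le P(1+|s|)e^{-\nu t}$. This proves (5). Integrating the backward equation gives (6). The ordered coupling shows that $h^\pi$ is nondecreasing.

*Truncation.* For $|s|\le r$, the event $\zeta_r\le r$ requires an arrival in (1) to find $Z^0\ge r$. By (2), its probability is at most $\Lambda re^{\Lambda/\nu}2^{-r}$. By Cauchy–Schwarz, stopping changes the expected integral by at most $Pr^2$ times the square root of this bound. By (5), the part of $h_f$ after time $r$ is at most $Pre^{-r/P}$ in absolute value.

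For $r\ge P$, each error is below $r^{-3}/3$. This gives the first inequality in (7). The second follows by also integrating (5) at $s=0$. ∎

#### 3) Proof of Proposition 3

Assume $\xi^\pi\equiv0$, and write $h=h^\pi$ and $J=J^\pi$. Then
$$C-J+L_ah\ge0\quad\text{for all }a,\text{ with equality at }a=\pi(s).\tag{13}$$
Fix any two services and call them 1 and 2. Implicit constants in this proof may depend on $\theta$ and $N$.

*Step 1: a gradient bound.* Let $u(s)=h(s+e_i)-h(s)\ge0$ and $a=\pi(s)$. Subtract (13) at $s$ from (13) at $s+e_i$, using $a$ in both. This gives
$$\lambda_i^{-1}+L_au(s)-\mu_i\mathbb 1\{i\in a\}u(s)\ge0.$$
By Dynkin's formula, $u(s)\le u(0)+\lambda_i^{-1}\mathbb E_sT_0$, where $T_0$ is the hitting time of $0$. The queue in (1) descends from $j$ to $j-1$ in mean time at most $e^{\Lambda/\nu}/(\nu j)$. Hence
$$0\le h(s+e_i)-h(s)=O(\log(2+|s|)).\tag{14}$$

*Step 2: reduction to $K=1$.* If $K>1$, choose a set $\mathcal B$ of $K-1$ services other than 1 and 2. The *reduced system* consists of the services outside $\mathcal B$, with capacity one and the same ranking. Let $h'$ be its relative value function. Write $(x,\ell)$ for the state with $x$ outside $\mathcal B$ and $\ell$ customers in every queue of $\mathcal B$.

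Fix $x$ with $x_i\ge1$. Let $X\le Y$ be coupled reduced systems started at $x-e_i$ and $x$. Independently, let $Z^{\mathcal B}$ describe the queues of $\mathcal B$, always placed and started at $\ell$. Put $t_\ell=(\log\ell)/(2\kappa)$.

Except on an event whose probability decays faster than every power of $\ell$, two things hold up to time $t_\ell$. There are at most $\ell^{1/4}$ arrivals, and each queue of $\mathcal B$ retains at least $\sqrt\ell/2$ initial customers. Then $\mathcal B$ outranks all other services, so $(X,Z^{\mathcal B})$ and $(Y,Z^{\mathcal B})$ evolve as the full system does.

Apply Dynkin's formula to $h$ along both paths. The excluded event contributes $o(1)$ by Cauchy–Schwarz, since all terms have second moments polynomial in $\ell$. Using (14) for the terminal values,
$$h(x,\ell)-h(x-e_i,\ell)=\mathbb E\int_0^{t_\ell}[C(Y)-C(X)]\,dt+O(\log\ell)\,\mathbb E|Y(t_\ell)-X(t_\ell)|+o(1).$$
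By (12), this tends to $h'(x)-h'(x-e_i)$.

For large $\ell$, the placement $\pi(x,\ell)$ consists of $\mathcal B$ and the choice of the reduced policy. Compare it in (13) with each $\mathcal B\cup\{i\}$, and let $\ell\to\infty$. The reduced policy also has $\xi\equiv0$. We may thus assume $K=1$, and Step 1 applies to this system too.

*Step 3: an interchange identity.* Put $L_i=U+D_i$ and $Q_i=C-J+L_ih$. Then $Q_i\ge0$, with equality where $i$ is placed. Operators of different services commute, and direct calculation gives $U_iD_i-D_iU_i=-\mu_iU_i$. Therefore
$$L_2Q_1-L_1Q_2=\psi,\qquad \psi(s)=\frac{s_1}{\rho_1}-\frac{s_2}{\rho_2}-\mu_1U_1h(s)+\mu_2U_2h(s).\tag{15}$$
Where service 1 is placed, $Q_1$ is at its minimum, so $L_2Q_1\ge0$. At such states, (15) gives
$$\mu_1s_1[Q_2(s)-Q_2(s-e_1)]\le\psi(s)+\sum_j\lambda_jQ_2(s+e_j).\tag{16}$$

Let $j_n$ be the least queue length at which service 1 outranks $(2,n)$, and put $s^n=(j_n,n,0,\dots,0)$. By (4),
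$$j_n=\alpha n+O(1),\qquad \alpha=\frac{\rho_1\sqrt{\mu_1}}{\rho_2\sqrt{\mu_2}}.$$
Say that an estimate holds *locally* if it holds at $s^n+v$ as $n\to\infty$, for each fixed integer vector $v$ with $v_j\ge0$ for $j\ge3$. For large $n$, such a state places service 1 or 2. Removing a bounded number of customers from the placed queue switches the choice to the other one.

By (14), locally $\psi=O(n)$ and $0\le Q_2\le C+Uh=O(n)$. Sum (16) along the bounded path in direction $-e_1$ to a state where $Q_2=0$. This gives $Q_2=O(1)$ locally. By symmetry, $Q_1=O(1)$ locally.

At $s^n$ the left side of (16) is nonnegative, because $Q_2(s^n-e_1)=0$. Hence $j_n/\rho_1-n/\rho_2\ge-O(\log n)$, which forces $\mu_1\ge\mu_2$. Exchanging the services gives $\mu_1=\mu_2$.

*Step 4: the arrival rates.* Now $\alpha=\lambda_1/\lambda_2$. If $\alpha=1$ we are done, so by symmetry assume $\alpha<1$. Locally, for $i=1,2$,
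$$G_i=C-J+Uh-Q_i=2n/\lambda_2+O(\log n),\qquad \mu_iU_ih(s)=\frac{\lambda_iG_i(s+e_i)}{s_i+1}\to2.$$
Thus $\psi=s_1/\rho_1-s_2/\rho_2+o(1)=O(1)$ locally. Summing (16) again improves the bound on $Q_2$ to $O(1/n)$ locally. Then (16) at $s^n$ yields
$$\liminf_{n\to\infty}(j_n-\alpha n)\ge0.$$

Suppose $\alpha$ is irrational, or $\alpha=p/p'$ in lowest terms with $p'-p\ge3$. Then the fractional part $\{\alpha n\}$ lies infinitely often in some compact subset of $(0,(1-\alpha)/2)$. In the rational case, use the value $1/p'$.

For these $n$, the difference $(\lfloor\alpha n\rfloor+\frac12)-\alpha(n+\frac12)$ is bounded below by a positive constant. By (4), the pair $(1,\lfloor\alpha n\rfloor)$ eventually outranks $(2,n)$. So $j_n-\alpha n\le-\{\alpha n\}$, a contradiction. The two services were arbitrary, and hence $\theta\in\mathcal X$. ∎

#### 4) Proof of Proposition 4

Let $\theta\in\mathcal X$ and compare $W_i(n)$ with $W_j(n')$, where $r=\max(n,n')$. If $\rho_i=\rho_j$, the two tables coincide. Their nonzero logarithmic gaps are then at least $\log(1+1/r)$.

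Otherwise, $x=(n+\frac12)/\rho_i$ and $x'=(n'+\frac12)/\rho_j$ lie in a common lattice, since $\rho_i/\rho_j$ is rational. If $x\ne x'$, then (4) gives a difference of order at least $r$ for large $r$. If $x=x'$, it gives a difference of order at least $1/r$. This is because $g_0-g_1=15/(4\rho^2)$ prevents both coefficients from agreeing. The indices are $O(r^2)$, and only finitely many pairs have small $r$. Thus $\Delta_*>0$.

Next suppose that $\theta^j\to\theta\notin\mathcal X$ and $\Gamma(\theta^j)\to0$. There are policies $\pi^j$, $o(1)$-close for $\theta^j$, with $q^{\pi^j}(\min\{1,\xi^{\pi^j}\})\to0$. Along a diagonal subsequence, the comparison of any two pairs $(i,n)$ is eventually constant. The limiting order defines a Whittle policy $\pi$ for $\theta$.

By Proposition 3, some state has $\xi^\pi(s)>0$, and $q^\pi(s)>0$. The continuity property following Proposition 2 gives a contradiction. ∎

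### B. Proofs on Rollout-Whittle

For a unit Poisson process $\Pi$ and $0<\epsilon\le1$, the maximal inequality for its exponential martingales gives
$$\mathbb P\big(\exists u\ge u_0:\ |\Pi(u)-u|>\epsilon u\big)\le2e^{-\epsilon^2u_0/3}.\tag{17}$$
Construct each arrival and departure count as a unit Poisson process evaluated at its integrated intensity $u$. Before clipping, an estimate in (8) divided by the true rate equals $\Pi(u)/u$. Outside the event in (17), a count above $2u_0$ forces $u>u_0$. The relative error is then at most $\epsilon$. Clipping does not increase it when $k\ge\kappa$.

#### 1) Proof of Lemma 1

Because of Step 4, (1) holds up to time $\tau_{k+1}$ with $\ell=2k$. This gives the moment bound. From now on let $k\ge P$.

*Estimates.* We have $\tau_k\ge k^{19}$. By (2) and (17), except with probability $e^{\Lambda/\nu}2^{-k}+2Ne^{-k}$, each service has had at least $4k^{18}$ arrivals and $|S(\tau_k)|\le3k$. All counts in (8) then exceed $2k^{18}$.

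Taking $u_0=k^{18}$ and $\epsilon=k^{-8}/\kappa$ in (17) gives $\mathbb P(\mathcal G_k^c)\le e^{-k/2}$. On $\mathcal G_k$,
$$|\log\hat W_i(n)-\log W_i(n)|\le Pk^{-8}\quad\text{for all }i,n.\tag{18}$$
All candidates are therefore $(1/k)$-close.

*Large states.* On $\mathcal G_{k-1}\cap\mathcal G_k$, the departure rate in episodes $k-1$ and $k$ is at least $\nu|s|$ whenever $|s|>k$. Modify the rule to serve the longest queues as soon as either event fails. Apply (1) to this modified rule from time $\tau_{k-1}$, with $\ell=k$. For $t\in\mathcal E_k$ this gives
$$\mathbb P\big(\mathcal G_{k-1}\cap\mathcal G_k\cap\{|S(t)|>2k\}\big)\le Pke^{-\nu(k-1)^b}+e^{\Lambda/\nu}2^{-k}\le e^{-k/2}.$$

*Simulations.* On $\mathcal G_k$, every sample lies in $[0,4\kappa k^2]$. Stopped paths under $\hat\theta$ and $\theta$ can be coupled to differ with probability at most $k(N+2k)k^{-8}$. Their cost coefficients differ by at most $Pk^{-8}$. So the bias is at most $Pk^{-4}\le k^{-3}/2$.

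By Hoeffding's inequality, a simulated value is inaccurate with conditional probability at most $2\exp(-k^2/(32\kappa^2))\le2e^{-k}$. The expected number of values simulated in the episode is at most $k+1+(N+1)(1+2\Lambda\tau_{k+1})$.

Thus a given $t\in\mathcal E_k$ fails to be good with probability at most $4e^{-(k-1)/2}$. Cauchy–Schwarz and the moment bound give $\int_{\mathcal E_k}\beta\le Pk^{b+2}e^{-k/4}\le k^{-3}$. ∎

#### 2) Proof of Lemma 2

(1) The error in (18) is below $k^{-4}/2$, so the default ranks equal indices by label. Errors and offsets together change a logarithmic ratio by less than $Nk^{-4}$. Unequal indices therefore keep their order.

(2) List the $n_0=2Nr$ pairs with queue length at most $2r$ in increasing rank under $W_\theta$. With probability $(2n_0)^{-n_0}$, a challenger gives the $l$-th pair a value of $\eta$ in $[(l-1)/n_0,(l-\frac12)/n_0]$, for every $l$.

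Successive perturbations then increase by at least $k^{-4}/(2n_0)$, which exceeds twice the error in (18). So the challenger reproduces the list. All $k$ challengers fail with probability at most $\exp(-k(2n_0)^{-n_0})\le1/r$.

(3) By (7), each $\hat V_{\pi^j}(0)/k$ is within $P/k\le k^{-1/2}/4$ of $J^{\pi^j}$. If the default agrees with $W_\theta$ on $\{|s|\le2k\}$, its value is also within $k^{-1/2}/4$ of $J^W$. Both claims follow from the selection rule. ∎

#### 3) Proof of Lemma 3

Let $G_i=-D_ih^\sigma$, and consider a good time with $|s|\le m_k\le k$. The policies $\sigma$ and $\pi_k$ have the same $V_C^k$. By accuracy and (7), each simulated difference in Step 5 is within $4k^{-3}$ of $h^\sigma(s)-h^\sigma(s-e_i)$. Thus
$$\sum_i|\hat G_i-G_i|\le|s|\,(8\kappa k^{-3}+Pk^{-7})\le1/k\le1/m_k.$$
An override therefore has true advantage at least $1/m_k$, and one occurs whenever $\xi^\sigma(s)\ge3/m_k$.

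By (6), the expression $C-J^\sigma+L_{A(t)}h^\sigma$ is at most $-1/m_k$ at good times with an override. It is zero at other good times, and it is always at most $P(1+|S(t)|)^2$. Dynkin's formula gives (9).

Let $y(t)=\mathbb Eh^\sigma(S(t))$. Since $C\ge h^\sigma/P-1$, (9) implies $y'\le P-y/P+P\beta$. We have $y(\tau_k)\le Pk$, and the episode has length $k^b$. Gronwall's inequality gives $y(\tau_{k+1}-1)\le P$.

Integrating (9) over the last unit of time shows that $\mathbb E|S(t)|\le P$ at some time in that unit. At most $\Lambda$ customers arrive afterwards in expectation, so $\mathbb E|S(\tau_{k+1})|\le P$. ∎

### C. Proof of Theorem 2

Let $\theta_0$ have $\lambda_1=\lambda_2=\rho\le1/8$ and $\mu_1=\mu_2=1$. Multiply all costs by $\rho$, so that $C(s)=|s|$. The policy $W_{\theta_0}$ serves the longer queue, with ties going to service 1. Let $q,J,h,G_i,Q_i$ refer to this policy. The unordered pair of queue lengths is Markov, so $h$ is symmetric.

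*Step 1: no improvement exists at $\theta_0$.* Write $x\preceq y$ if $|x|\le|y|$ and $\min_ix_i\le\min_iy_i$. Couple two copies so that each arrival joins the shorter queue in both or the longer queue in both. Couple departures maximally.

A departure from $y$ alone requires $\max_iy_i>\max_ix_i$, and hence $|y|>|x|$. The order of the minima could be broken only when the minima are equal and $y_1=y_2$. In that case $x=y$. So the coupling preserves $\preceq$, and $h(s+e_1)\le h(s+e_2)$ whenever $s_1>s_2$.

On $\{s_1>s_2\}$ we have $L_2Q_1=0$. The algebraic identity (15), with the rescaled cost, becomes
$$-L_1Q_2=s_1-s_2-U_1h+U_2h\ge0.$$
By symmetry, $Q_2=0$ on the diagonal. Dynkin's formula up to the hitting time of the diagonal gives $Q_2\ge0$. Likewise $Q_1\ge0$, and idling does not help because $G_i\ge0$. Thus (13) and (14) hold.

*Step 2: the direction of tie-breaking matters.* Write $a_i=\mathbb 1\{i\in a\}$ and $\chi(s,a)=a_1G_1(s)-a_2G_2(s)$. Let $d$ be the stationary mean of $\chi$ under $W_{\theta_0}$. We claim that $d>0$ for small $\rho$.

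Away from $0$, the drift of $|s|$ is at most $-|s|/4$. So $0\le h(s)\le\mathbb E_s\int_0^{T_0}|S|\le4|s|$. Under $q$, $|s|$ is dominated by a Poisson variable of mean $4\rho$. The value of $G_i$ for the placed service is therefore
$$G(s)=|s|-J+Uh(s)=|s|+O(\rho(1+|s|)).$$
Both services have throughput $\rho$, so $q[(a_1-a_2)\max_is_i]=0$. Hence
$$d=q\big[(a_1-a_2)\big(G(s)-G(e_1)\max_is_i\big)\big].$$

The integrand vanishes for $|s|\le1$. It is $O(\rho)$ at $(2,0)$ and $(0,2)$, and it is $1+O(\rho)$ at $(1,1)$. States with $|s|\ge3$ contribute $O(\rho^3)$. The balance equations give $q(1,1)\ge q(0)\rho^2/(1+2\rho)^2$. Thus $d\ge\rho^2-O(\rho^3)$. Fix $\rho$ so that $d>0$.

*Step 3: two nearby systems.* Let $\theta_\pm$ have the same arrival rates, with $\mu_1=1\pm\epsilon$ and $\mu_2=1\mp\epsilon$. Their generators satisfy
$$C-J+L_a^\pm h=(C-J+L_ah)\mp\epsilon\chi.\tag{19}$$
By Proposition 1, $W_{\theta_\pm}$ serves a longest queue whenever $|s|$ is below a constant multiple of $1/\epsilon$. On the diagonal it serves the faster service.

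Take stationary means in (19) under $W_{\theta_\pm}$. The bracket on the right contributes $o(\epsilon)$, by the uniform Poisson tails. By these tails and the continuity property, the mean of $\chi$ tends to $\pm d$. Both benchmarks therefore have average cost $J-\epsilon d+o(\epsilon)$.

Take any learning rule, and put $X_t=\int_0^t\chi(S(u),A(u))\,du$. By (13), (19) and Dynkin's formula,
$$\sum_\pm\mathbb E_\pm R(t)\ge2\epsilon t(d-o(1))-\epsilon|\mathbb E_+X_t-\mathbb E_-X_t|-\sum_\pm\mathbb E_\pm h(S(t)).\tag{20}$$

The exposure $\int_0^T\sum_{i\in A(u)}S_i(u)\,du$ is at most the total service requirement of the arrivals up to time $T$. All its $L^p$ norms are thus $O(T)$. By the likelihood formula for counting processes, the two observation laws on $[0,T]$ have divergence $\mathrm{KL}=O(\epsilon^2T)$. By (14), $\mathbb E_\pm X_t^2=O(T^2\log^2T)$ for $t\le T$.

The squared Hellinger distance is at most the divergence. Cauchy–Schwarz therefore gives
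$$|\mathbb E_+X_t-\mathbb E_-X_t|\le\big[2(\mathbb E_+X_t^2+\mathbb E_-X_t^2)\,\mathrm{KL}\big]^{1/2}=O(\epsilon T^{3/2}\log T).$$

Set $\epsilon=c_2/(\sqrt T\log T)$, with $c_2>0$ small enough that the middle term of (20) is at most $\epsilon Td/4$ in size. If either expected regret at time $T$ exceeds $T$, the theorem holds.

Otherwise both expected costs are $O(T)$, so some $t\in[T/2,T]$ has $\sum_\pm\mathbb E_\pm h(S(t))=O(1)$. For this $t$ and large $T$, the right side of (20) is at least $\epsilon Td/2$. One of the two expected regrets is then at least $c_2d\sqrt T/(4\log T)$. ∎
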